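# Accelerated Krasnoselski-Mann type algorithm without inertia for angle-bounded split monotone variational inclusion problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

Self-adaptive algorithms for split monotone variational inclusions allow the step size to lie anywhere in a computable interval. We ask when a choice within this interval, with no inertial term, improves the order $n^{-1}$ of the least squared residual among the first $n$ iterates. We treat consistent problems written as $Ax\in F(V)$, where $V$ is nonexpansive and $I-V$ is angle-bounded with constant $\gamma\ge1$. The operator $I-V$ may be nonlinear and need not be a gradient. One rule, independent of $\gamma$, gives the order $n^{-1-c/\sqrt\gamma}$, where $c>0$ is a very small absolute constant. In the worst case no real step sizes give an exponent above $1+\frac2\pi\arcsin\frac1{2\sqrt\gamma}$, so the best gain in the exponent has exact order $\gamma^{-1/2}$. For affine $V$, every exponent below this bound is attained. Applications to split convex minimization and cyclic projections are given.

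*Key words and phrases:* split monotone inclusion problem, self-adaptive step size, angle-bounded operator, long steps, Fejér monotonicity.

2020 *Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65K15.

## Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and write $F(V)$ for the fixed point set of a mapping $V$. The split monotone variational inclusion problem of A. Moudafi [17] is:

$$\text{find } x\in H_1\ \text{ such that }\ 0\in f(x)+E(x)\ \text{ and }\ 0\in g(Ax)+G(Ax).$$

Here $E,G$ are maximal monotone and $f,g$ are inverse strongly monotone. For small $\mu>0$ the mappings $U=(I+\mu E)^{-1}(I-\mu f)$ and $V=(I+\mu G)^{-1}(I-\mu g)$ are nonexpansive, and the problem reads $x\in F(U)$, $Ax\in F(V)$. Replacing $A$ by $x\mapsto(x,Ax)$ and $V$ by $U\times V$ brings it to the form

$$\text{find } x\in\Omega:=\{x\in H_1:\ Ax\in F(V)\}.\tag{1}$$

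Put $r(x)=(I-V)Ax$. The basic iteration for (1) is

$$x_{n+1}=x_n-\lambda_nA^*r(x_n).\tag{2}$$

For the split feasibility problem, G. López et al. [16] chose $\lambda_n$ proportional to $\tau(x_n)$, where $\tau(x)=\|r(x)\|^2/\|A^*r(x)\|^2$. This is a form of the step of B.T. Polyak [18]. The accelerated algorithm of G.C. Ugwunnadi, L.Y. Haruna and M.H. Harbau [21] contains the step (2) with an arbitrary

$$\epsilon\le\lambda_n\le\tau(x_n)-\epsilon,\tag{3}$$

and relies on an inertial term for speed. For the iteration (2), every choice in (3) gives

$$\min_{k\le n}\|r(x_k)\|^2\le\frac{CR^2}{\epsilon\,n^{p}},\qquad R=\operatorname{dist}(x_0,\Omega),\tag{4}$$

with $p=1$. This suggests a question: *for which inclusions does the interval (3) already contain step sizes that give $p>1$?*

Acceleration by step sizes alone is well studied for gradients of smooth convex functions. J.M. Altschuler and P.A. Parrilo [1] obtained the exponent $\log_2(1+\sqrt2)$ for function values. Their schedule was developed in [12, 24, 25], and extended to proximal methods in [6, 22]. This exponent is optimal for predetermined steps [14, 23], and is reported to be exceeded by adaptive ones [26]. Clipped Chebyshev steps are used for nonconvex minimization in [15].

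All these works use an objective function. The operator $A^*r$ in (2) generally has no potential, even for the split convex minimization problem of [21, Section 3.2]. We know of no earlier result in which long steps improve the exponent for a general class of nonlinear monotone operators without a potential.

We show that angle-boundedness in the sense of H. Brézis and F.E. Browder [7] (see also [3]) can replace the potential. Assume that $\Omega\ne\varnothing$, that $2\epsilon\|A\|^2\le1$, and that $I-V$ is $\gamma$-angle-bounded with $\gamma\ge1$. Put

$$p_\gamma=1+\frac2\pi\arcsin\frac1{2\sqrt\gamma}\le1+\frac1{3\sqrt\gamma}.$$

The contributions are as follows:

(a) one rule satisfying (3), which does not use $\gamma$, gives (4) with $p=1+c/\sqrt\gamma$; its iterates converge weakly, and occasional anchoring makes them converge strongly with the same estimate (Theorem 1);

(b) for affine $V$, every $p<p_\gamma$ is attained within (3) (Theorem 2);

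(c) no real step sizes, however chosen, guarantee $p>p_\gamma$ (Theorem 3), and over all maximal monotone operators none guarantee $p>1$ (Example 1);

(d) the hypothesis holds for split convex minimization and for products of projections onto closed convex sets (Section 3).

Our proof gives $c=2^{-174}$. Thus (a) determines the order of the gain and makes no claim of practical speed; for gradients, the exponents cited above are much larger. We do not treat the hierarchical and demimetric constraints of [21], and we use none of its results.

## 1 Preliminaries

A mapping $B$ is firmly nonexpansive if $\|Bx-By\|^2\le\langle Bx-By,x-y\rangle$ for all $x,y$. In that case $I-B$ is firmly nonexpansive too.

**Definition 1** ([7]). *A monotone, possibly multivalued, operator $M$ is $\gamma$-angle-bounded if*

$$\langle u-v,y-z\rangle\le\gamma\langle u-w,x-z\rangle\quad\text{for all } u\in Mx,\ v\in My,\ w\in Mz.$$

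For $\gamma=1$ this is 3-cyclic monotonicity. In particular, subdifferentials of convex functions are 1-angle-bounded.

**Lemma 1** ([4]). *If $V$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Vy_n\to0$, then $y\in F(V)$. If $\|x_n-x^*\|$ is nonincreasing for every $x^*$ in a nonempty set $\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2** ([5]). *If $\varphi$ is convex and $\nabla\varphi$ is $L$-Lipschitz, then $I-L^{-1}\nabla\varphi$ is the resolvent of the subdifferential of a proper lower semicontinuous convex function.*

**Lemma 3** ([9]). *If a bounded operator $B_0$ on a complex Hilbert space has numerical range in $W$, then $\|Q(B_0)\|\le(1+\sqrt2)\sup_W|Q|$ for every polynomial $Q$.*

**Lemma 4** ([19]). *Let $a_k\ge0$, $t_k\in(0,1)$, $\sum t_k=\infty$ and $a_{k+1}\le(1-t_k)a_k+t_kb_k$. Suppose that $\limsup_i b_{k_i}\le0$ along every subsequence with $\liminf_i(a_{k_i+1}-a_{k_i})\ge0$. Then $a_k\to0$.*

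Given $\gamma\ge1$, define $\theta\in[\pi/3,\pi/2)$ by $\cos\theta=1/(2\sqrt\gamma)$, so that $p_\gamma=2-2\theta/\pi$. For real $v$ put

$$\psi(v)=\log|1-ve^{i\theta}|=\tfrac12\log(1-2v\cos\theta+v^2).$$

This function is negative exactly on $(0,2\cos\theta)$. The classical formula $\int_0^\infty\log(1+zv)v^{-1-a}dv=\pi z^a/(a\sin\pi a)$, valid for $|\arg z|<\pi$, gives

$$\int_0^\infty\psi(v)v^{-1-a}\,dv=\frac{\pi\cos(a(\pi-\theta))}{a\sin\pi a},\qquad0<a<1.\tag{5}$$

The right side is zero for $a=1/p_\gamma$ and negative for $1/p_\gamma<a<1$.

## 2 Main results

**Assumption 1.**

*(C1) $A:H_1\to H_2$ is bounded and linear, $\epsilon>0$ and $2\epsilon\|A\|^2\le1$;*

*(C2) $V:H_2\to H_2$ is nonexpansive and $I-V$ is $\gamma$-angle-bounded, where $\gamma\ge1$;*

*(C3) $\Omega\neq\varnothing$.*

Condition (C1) guarantees that the interval (3) is nonempty. Assumption 1 is in force throughout this section, and we put

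$$B=\epsilon A^*(I-V)A,\qquad T=I-B.$$

The operator $B$ is $\gamma$-angle-bounded. Since $V$ is nonexpansive,

$$\langle Bx-By,x-y\rangle\ge\tfrac\epsilon2\|r(x)-r(y)\|^2\ge\|Bx-By\|^2.\tag{6}$$

So $B$ and $T$ are firmly nonexpansive, and $\|BT^nx\|$ is nonincreasing in $n$.

A *word* is a finite sequence of numbers $s\ge1$, called its letters. Its *weight* is the sum of its letters. Its *free run* from $x$ applies the maps $u\mapsto u-sBu$ in order.

We construct words of weight $\sigma$ that imitate $T^\sigma$ with far fewer than $\sigma$ letters when $\sigma$ is large. The idea of nesting damping steps and extrapolations appears in the telescopic projective integrators of C.W. Gear and I.G. Kevrekidis [11], and in [1, 12, 24].

Fix $N=2^{39}$ and $\delta_d=4^{-d}/(32N)$. For $K\ge1$ and integers $\sigma\ge1$, $d\ge0$, define the word $P_K(\sigma,d)$ recursively. If $\sigma<8N$, it consists of $\sigma$ ones. Otherwise put

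$$m=\Big\lfloor\frac\sigma{2N}\Big\rfloor,\qquad\nu=\Big\lceil\frac{\delta_d^3\sigma}{40K}\Big\rceil,\qquad\sigma_1=\sigma-Nm-\nu,\qquad d'=\max\{d-3,0\},$$

and let

$$P_K(\sigma,d)=\Big(P_K(\sigma_1,d+1),\ \nu,\ \underbrace{P_K(m,d'),\dots,P_K(m,d')}_{N-1\text{ times}},\ P_K(m,d+1)\Big).\tag{7}$$

This word has weight $\sigma$ and ends with the letter 1. A larger $d$ asks for a more accurate imitation. In (7) we have

$$3\sigma/8\le Nm\le\sigma/2,\qquad\sigma/m\le3N,\qquad\sigma/4\le\sigma_1<\sigma.\tag{8}$$

Finally, put $\kappa(K)=2^{-158}/K$ and $\sigma_{k,j}=\lceil2^{(k-j)(1+\kappa(2^j))}\rceil$. *Round* $k$ consists of the words $P_{2^j}(\sigma_{k,j},0)$, $j=1,\dots,k$. Let $s_0,s_1,\dots$ be the letters of rounds $1,2,\dots$ in order. This sequence does not depend on the problem.

**Algorithm 1.**

**Initialization.** *Take any $x_0\in H_1$ and set $n=0$.*

**Step 1.** *Compute $r(x_n)$ and $\lambda_n=\min\{\epsilon s_n,\ \tau(x_n)-\epsilon\}$, where $\tau(x_n)=\infty$ if $r(x_n)=0$.*

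**Step 2.** *Compute $x_{n+1}=x_n-\lambda_nA^*r(x_n)$, increase $n$ by one and go to Step 1.*

**Remark.** The *anchored version* of Algorithm 1 inserts one further iteration after round $k$, namely the Halpern step [13] $x\mapsto(x_0+kx)/(k+1)$.

**Lemma 5.** *For any letter $s_n\ge1$, the step size in Step 1 is well defined and satisfies (3). Every step (2) satisfying (3) has*

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\tfrac\epsilon2\|r(x_n)\|^2\quad\text{for all }x^*\in\Omega.\tag{9}$$

*Proof.* We may assume $r=r(x_n)\ne0$. By (6), $\langle A^*r,x_n-x^*\rangle\ge\|r\|^2/2$. Hence $A^*r\ne0$ and $\tau=\tau(x_n)\ge\|A\|^{-2}\ge2\epsilon$, which gives (3). Expanding the square,

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\lambda_n(1-\lambda_n/\tau)\|r\|^2.$$

On $[\epsilon,\tau-\epsilon]$ we have $\lambda(1-\lambda/\tau)\ge\epsilon(1-\epsilon/\tau)\ge\epsilon/2$. □

Call a word *$M$-good* if, for all $x\in H_1$ and $x^*\in\Omega$, its free run from $x$ has two properties. First, the end point $x'$ satisfies $\|Bx'\|\le M\|x-x^*\|$. Second, $s\|Bu\|^2\le M\|x-x^*\|^2$ whenever a letter $s>1$ is applied at a point $u$.

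**Lemma 6.** *Let $x^*\in\Omega$, and perform Steps 1 and 2 from $x$ with the letters of an $M$-good word. Then some visited point $u$, possibly the end point, satisfies $\epsilon\|r(u)\|^2\le2M\|x-x^*\|^2$.*

*Proof.* Suppose that $\tau(u)-\epsilon<\epsilon s$ for some letter $s$ applied at $u$, and take the first such letter. Then $s>1$ and $u$ belongs to the free run, so

$$\epsilon\|r(u)\|^2<(s+1)\|Bu\|^2\le2M\|x-x^*\|^2.$$

If there is no such letter, the run is free. Then (6) and (9) give $\epsilon\|r(x')\|^2\le2\|Bx'\|\|x'-x^*\|\le2M\|x-x^*\|^2$. □

The next smoothing estimate is the only use of angle-boundedness in Theorem 1. Estimates of order $1/n$ are classical for subdifferentials [8]. For linear operators they express the Ritt property (see [2]).

**Lemma 7.** *Let $K\ge2^{15}\sqrt\gamma$. For all $x,z\in H_1$, $n\ge1$ and $\delta\in(0,1]$,*

$$\|BT^nx\|\le(1+\delta)\|Bz\|+\frac{K\|x-z\|}{\delta^2n}.\tag{10}$$

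*Proof.* Put $u_t=T^tx$, $b_t=Bu_t=u_t-u_{t+1}$, $D=\|x-z\|$ and $\Delta(i,j)=\langle b_i-b_j,u_i-u_j\rangle\ge0$. By (6), $\|u_{i+1}-u_{j+1}\|^2\le\|u_i-u_j\|^2-\Delta(i,j)$. Therefore

$$\sum_{t\ge0}\Delta(t+i,t+j)\le\|u_i-u_j\|^2\le(i-j)^2\|b_0\|^2.\tag{11}$$

Definition 1 gives $\langle b_i-b_k,u_i-u_l\rangle\le\gamma\Delta(i,l)+\Delta(i,k)$ for all indices. Monotonicity gives $\langle b_i-b_k,u_j-u_i\rangle\le\langle b_j-b_k,u_j-u_i\rangle$. Splitting $u_j-u_l$ at $u_i$, we obtain

$$\langle b_i-b_k,u_j-u_l\rangle\le\gamma\Delta(i,l)+\gamma\Delta(j,i)+\Delta(i,k)+\Delta(j,k).\tag{12}$$

We use this to compare mean velocities over different times. Let

$$v_t(s)=\frac{u_t-u_{t+s}}s=\frac1s\sum_{i=0}^{s-1}b_{t+i},\qquad\Lambda(s)=\frac1n\sum_{t=0}^{n-1}\|v_t(s)\|^2.$$

Put $q=\lfloor\sqrt\gamma\rfloor+1\ge2$, and take positive integers $s\le s'\le qs$. Apply (12) to the indices $(t+i,t+k,t,t+s)$ in place of $(i,k,j,l)$. Sum over $0\le t<n$ and average over $0\le i<s$ and $0\le k<s'$. By (11),

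$$s\sum_{t=0}^{n-1}\langle v_t(s)-v_t(s'),v_t(s)\rangle\le(\gamma s^2+2s'^2)\|b_0\|^2\le3q^2s^2\|b_0\|^2.$$

Since $\|v\|^2-\|v'\|^2\le2\langle v-v',v\rangle$, it follows that

$$\Lambda(s)\le\Lambda(s')+6q^2s\|b_0\|^2/n.\tag{13}$$

Let $S\ge q$ be an integer. Apply (13) along the chain $S_i=\lceil S/q^i\rceil$, $i\geq0$, stopped at its first term equal to 1. The terms with $i\ge1$ have sum at most $2S/(q-1)+1\le5S/q$. Hence

$$\|b_n\|^2\le\Lambda(1)\le\Lambda(S)+30qS\|b_0\|^2/n.$$

Comparison with the orbit of $z$ gives $\|v_t(S)\|\le\|Bz\|+2D/S$. If $\delta^2n\ge480q^2$, take $S=\lfloor\delta^2n/(480q)\rfloor$. Then

$$\|b_n\|\le\|Bz\|+\frac{1920qD}{\delta^2n}+\frac\delta4\|b_0\|.\tag{14}$$

If $\delta^2n<480q^2$, use instead $\sum_{t<n}\|b_t-BT^tz\|^2\le D^2$, which follows from firm nonexpansiveness. It gives $\|b_n\|\le\|Bz\|+D/\sqrt n\le\|Bz\|+22qD/(\delta n)$. So (14) holds for every $n\ge1$.

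We now prove (10) by induction on $n$. For $n=1$, we have $\|b_1\|\le\|b_0\|\le\|Bz\|+D$. For $n\ge2$, put $l=\lceil n/2\rceil$ and apply (14) to $T^lx$ and $T^lz$ with $n-l\ge n/3$ steps. Bounding $\|b_l\|$ by the induction hypothesis, we get

$$\|b_n\|\le\|Bz\|+\frac{5760qD}{\delta^2n}+\frac\delta4\Big(2\|Bz\|+\frac{2KD}{\delta^2n}\Big).$$

This implies (10), because $5760q\le11520\sqrt\gamma\le K/2$. □

The errors made by long steps add in squares, as the next lemma shows.

**Lemma 8.** *For all $y,z\in H_1$ and every integer $\nu\ge1$,*

$$\|y-\nu By-T^\nu z\|^2\le\|y-z\|^2+\nu(\nu-1)\|By\|\big(\|By\|+\|Bz\|\big).$$

*Proof.* Put $e_t=y-tBy-T^tz$ and $w_t=By-BT^tz$, so that $e_{t+1}=e_t-w_t$. By (6),

$$\begin{aligned}\|e_{t+1}\|^2-\|e_t\|^2&=\|w_t\|^2-2\langle w_t,y-T^tz\rangle+2t\langle w_t,By\rangle\\&\le2t\|By\|\big(\|By\|+\|Bz\|\big).\end{aligned}$$

Sum over $0\le t<\nu$. □

For fixed $K\ge2^{15}\sqrt\gamma$, define

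$$L_\sigma(x)=\inf_{y\in H_1}\big\{\|By\|+K\|x-y\|/\sigma\big\}.$$

Clearly $L_{\sigma'}\le(\sigma/\sigma')L_\sigma$ for $\sigma'\le\sigma$. Lemma 7 with $\delta=1$ gives

$$\|BT^nx\|\le2L_\sigma(x)\quad\text{for }n\ge\sigma/2.\tag{15}$$

**Lemma 9.** *Let $K\ge2^{15}\sqrt\gamma$, and let $x'$ be the end point of the free run of $P_K(\sigma,d)$ from $x$. Let $\ell\ge L_\sigma(x)$ and $\rho=\delta_d^3\sigma\ell/K$. Then:*

*(i) $\|x'-T^\sigma z\|^2\le\|x-z\|^2+\rho^2$ for every $z$ with $L_\sigma(z)\le\ell$;*

*(ii) $\|Bx'\|\le\|BT^{\lceil\sigma/2\rceil}x\|+4^{-d}\ell\le3\ell$;*

*(iii) $s\|Bu\|^2\le8\rho\ell$ whenever a letter $s>1$ is applied at a point $u$.*

*In particular, $P_K(\sigma,0)$ is $(3K/\sigma)$-good.*

*Proof.* The second inequality in (ii) follows from (15). We prove the rest by induction on $\sigma$, for all $d,x,\ell$ at once. If $\sigma<8N$, then $x'=T^\sigma x$ and the claims are immediate. Otherwise use (7), write $\delta=\delta_d$, and let $L_\sigma(z)\le\ell$.

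*The first subword.* Apply the induction hypothesis with $\ell_1=\sigma\ell/\sigma_1\le4\ell$. The corresponding value of $\rho$ is $\rho/64$, so (iii) holds within this subword. By the hypothesis and (15), its end point $y$ satisfies

$$\|y-T^{\sigma_1}z\|^2\le\|x-z\|^2+(\rho/64)^2,\qquad\|By\|\le12\ell,\qquad\|BT^{\sigma_1}z\|\le8\ell.$$

*The letter $\nu$.* Put $\eta=\delta^3/(40K)$. If $\nu>1$, then $\nu-1\le\eta\sigma$ and $\nu\le2\eta\sigma$. In that case $\nu\|By\|^2\le288\eta\sigma\ell^2\le8\rho\ell$, as (iii) requires. In all cases the last term in Lemma 8 is at most $480\eta^2\sigma^2\ell^2=0.3\rho^2$.

*The remaining subwords.* Let $y_0=y-\nu By$, and let $y_1,\dots,y_N=x'$ be the end points of the remaining subwords. Put $t_i=\sigma_1+\nu+im$, so that $t_i\ge\sigma/2$ and $t_N=\sigma$. We claim that, for all $z$ with $L_\sigma(z)\le\ell$,

$$\|y_i-T^{t_i}z\|^2\le\|x-z\|^2+\Big(\frac12+\frac i{2N}\Big)\rho^2.\tag{16}$$

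The case $i=0$ follows from the preceding two paragraphs. Assume (16) for some $i<N$. Taking $z=x$ gives $\|y_i-T^{t_i}x\|\le\rho$. By (8) and (15),

$$L_m(y_i)\le2\ell+K\rho/m\le2\ell+3N\delta^3\ell\le3\ell,\qquad L_m(T^{t_i}z)\le\|BT^{t_i}z\|\le2\ell.$$

So the induction hypothesis applies to the next subword, with $3\ell$ in place of $\ell$. Its parameter $\delta_{d'}$ or $\delta_{d+1}$ is at most $64\delta$. Hence its value $\rho'$ of $\rho$ satisfies

$$\rho'\le\frac{3\cdot2^{18}}{2N}\rho\le\frac\rho{\sqrt{2N}}.$$

This gives (16) for $i+1$. It also gives (iii) within this subword, because $3\rho'\le\rho$. For $i=N$, (16) is (i).

*The end point.* The hypothesis (ii) for the last subword reads

$$\|Bx'\|\le\|BT^{\lceil m/2\rceil}y_{N-1}\|+3\cdot4^{-d-1}\ell.$$

Apply Lemma 7 to the points $y_{N-1}$ and $T^{t_{N-1}}x$, and then use (8) and (15):

$$\|BT^{\lceil m/2\rceil}y_{N-1}\|\le(1+\delta)\|BT^{t_{N-1}}x\|+\frac{2K\rho}{\delta^2m}\le\|BT^{\lceil\sigma/2\rceil}x\|+(2+6N)\delta\ell.$$

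Since $(2+6N)\delta\le4^{-d-1}$, (ii) follows. This closes the induction.

For the last assertion take $\ell=K\|x-x^*\|/\sigma$. This is allowed because $Bx^*=0$. □

**Lemma 10.** *For every $K\ge1$, the word $P_K(\sigma,0)$ has at most $8N\sigma^{1-\kappa(K)}$ letters.*

*Proof.* Put $\beta=2^{-151}/K$, $\kappa=\kappa(K)=\beta/128$ and $\Phi(\sigma,d)=\sigma^{1-\kappa}e^{\beta d}\ge1$. Let the $N+1$ subwords in (7) have weights $a_i\sigma$ and second parameters $d_i$. We show that

$$\Sigma:=\sum_ia_ie^{\beta(d_i-d)}\le e^{-\beta/4}.$$

If $d\ge3$, the subwords with $d_i=d-3$ carry at least one third of the weight, by (8). Hence

$$\Sigma\le\tfrac23e^\beta+\tfrac13e^{-3\beta}\le1-\beta/3+3\beta^2\le e^{-\beta/4}.$$

If $d\le2$, then $\delta_d\ge2^{-48}$, so $\nu/\sigma\ge2\beta$. Hence $\Sigma\le(1-2\beta)e^\beta\le e^{-\beta}$.

By (8), $a_i^{-\kappa}\le(3N)^\kappa\le e^{32\kappa}=e^{\beta/4}$. Therefore $\sum_i\Phi(a_i\sigma,d_i)\le\Phi(\sigma,d)$. It follows that the recursion tree of $P_K(\sigma,0)$ has at most $\sigma^{1-\kappa}$ leaves. Each leaf contributes at most $8N-1$ letters. Each internal node contributes one, and there are fewer internal nodes than leaves. □

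**Theorem 1.** *Let Assumption 1 hold, and put $c=2^{-174}$ and $R=\operatorname{dist}(x_0,\Omega)$. Both versions of Algorithm 1 satisfy*

$$\min_{k\le n}\|r(x_k)\|^2\le\frac{C_\gamma R^2}{\epsilon\,n^{1+c/\sqrt\gamma}}\quad\text{for all }n\ge1,\tag{17}$$

*where $C_\gamma$ depends only on $\gamma$. Without anchoring, the distance to each solution is nonincreasing and $\{x_n\}$ converges weakly to a point of $\Omega$. With anchoring, $\{x_n\}$ converges strongly to the projection $P_\Omega x_0$.*

*Proof.* The set $\Omega$ is closed and convex; let $x^*=P_\Omega x_0$. By (9) and convexity of the norm, $\|x_n-x^*\|\le R$ in both versions.

By Lemma 10, the $j$-th word of round $k$ has at most $16N2^{k-j}$ letters. So the first $k$ rounds, including any anchoring steps, take at most $32N2^k=2^{44+k}$ iterations.

Choose $j$ so that $K=2^j$ satisfies $2^{15}\sqrt\gamma\le K<2^{16}\sqrt\gamma$. Then $\kappa(K)\ge c/\sqrt\gamma$. For $n\ge2^{44+j}$, choose $k\ge j$ with $2^{44+k}\le n<2^{45+k}$. The word $P_K(\sigma_{k,j},0)$ has been completed by iteration $n$. Lemmas 6 and 9 give

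$$\epsilon\min_{i\le n}\|r(x_i)\|^2\le\frac{6KR^2}{\sigma_{k,j}}\le6KR^2\Big(\frac{2^{45}K}n\Big)^{1+\kappa(K)}.$$

For smaller $n$, use $\epsilon\|r(x_0)\|^2\le2R^2$. This proves (17).

Without anchoring, (9) gives $r(x_n)\to0$, and Lemma 1 gives weak convergence.

With anchoring, let $\xi_k$ and $\zeta_k$ be the first and last points of round $k$. Then $\xi_{k+1}=(x_0+k\zeta_k)/(k+1)$ and $\xi_{k+1}-\zeta_k\to0$. The numbers $a_k=\|\xi_k-x^*\|^2$ satisfy

$$a_{k+1}\le\frac k{k+1}a_k+\frac2{k+1}\langle x_0-x^*,\xi_{k+1}-x^*\rangle.$$

Consider a subsequence along which $\liminf(a_{k+1}-a_k)\ge0$. Along it, $a_k-\|\zeta_k-x^*\|^2\to0$. By (9), the residual at the point preceding $\zeta_k$ tends to zero. The last letter of each round is 1, so the last step also tends to zero. As $r$ is Lipschitz, $r(\xi_{k+1})\to0$.

By Lemma 1, all weak cluster points of $\xi_{k+1}$ along this subsequence lie in $\Omega$. Hence $\limsup\langle x_0-x^*,\xi_{k+1}-x^*\rangle\le0$ along it. Lemma 4 gives $\xi_k\to x^*$, and (9) extends this convergence to all iterates. □

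We next determine the best exponent for affine problems. The number $2-2\theta/\pi$ is familiar from Markov's inequality for polynomials at a corner [20]. Here the roots must in addition be real, and the steps must respect (3).

**Theorem 2.** *Let $\gamma\ge1$ and $1<p<p_\gamma$. There is a sequence of letters, depending only on $\gamma$ and $p$, for which Steps 1 and 2 give (4) whenever Assumption 1 holds and $V$ is affine. The constant $C$ depends only on $\gamma$ and $p$.*

*Proof.* Positive constants $C,c_1$ below depend only on $\gamma,p$ and may change from line to line. Write $Bx=B_0(x-x^*)$ with $B_0$ linear. Definition 1 gives $\langle B_0x,y\rangle\le\gamma\langle B_0x,x\rangle+\langle B_0y,y\rangle$. This persists for real parts after complexification. Taking $y=\zeta x$ with $|\zeta|=\sqrt\gamma$, and using (6), we see that the numerical range of $B_0$ lies in

$$W=\{h\in\mathbb C:\ |h|\cos\theta\le\operatorname{Re}h,\ \ |h|^2\le\operatorname{Re}h\}.$$

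Consider the word made of $Jn$ ones followed by the letters $(n/j)^p$, $j=n,n-1,\dots,1$. Put

$$Q_k(h)=(1-h)^{Jn}\prod_{k<j\le n}\big(1-(n/j)^ph\big),\qquad0\le k\le n.$$

In the free run, the letter $(n/k)^p$ is applied at $x^*+Q_k(B_0)(x-x^*)$. The end point corresponds to $k=0$.

Let $h\in W$ and $u=n^p|h|$. We have $\log|1-h|\le-|h|\cos\theta/2$ and $\log|1-sh|\le\psi(s|h|)$ for $s>0$. Also $\psi(v)\ge-Cv$ for $v\ge0$, so $\sum_{j>n}\psi(uj^{-p})\ge-Cn|h|$. For a large integer $J=J(\gamma,p)$ it follows that

$$\log|Q_k(h)|\le S_k(u):=\sum_{j>k}\psi(uj^{-p}).$$

Put $k_0=\lfloor(u/\cos\theta)^{1/p}\rfloor$. On $[0,\cos\theta]$ we have $\psi(v)\le-v\cos\theta/2$. Hence $S_k(u)\le-c_1u(k+1)^{1-p}$ for $k\ge k_0$.

Now let $k<k_0$. The terms of the series change sign at most once, from positive to negative, so $S_k\le\max\{S_0,S_{k_0}\}$. The previous bound gives $S_{k_0}(u)\le-c_1u^{1/p}$. The function $\psi(t^{-p})$ is integrable and piecewise monotone on $(0,\infty)$. Its Riemann sums therefore converge, and by (5),

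$$\lim_{u\to\infty}u^{-1/p}S_0(u)=\int_0^\infty\psi(t^{-p})\,dt<0.$$

Since also $S_0(u)\le Cu$, in all cases

$$S_k(u)\le C-c_1\min\{u^{1/p},\,u(k+1)^{1-p}\}.$$

By Lemma 3, $\|B_0Q_k(B_0)\|\le Cn^{-p}(k+1)^{p-1}$. For $k\geq1$ this gives $(n/k)^p\|B_0Q_k(B_0)\|^2\le Cn^{-p}k^{p-2}\le Cn^{-p}$. So the word is $Cn^{-p}$-good and has $(J+1)n$ letters. Concatenate these words for $n=1,2,4,\dots$ and apply Lemmas 5 and 6. □

**Theorem 3.** *For every $\gamma\ge1$ there is $c_\gamma>0$ with the following property. For each $n\ge3$ there are a problem satisfying Assumption 1, with $V$ linear and $\epsilon=1/2$, and a point $x_0$ with $R=1$, such that (2) gives*

$$\min_{k\le n}\|r(x_k)\|^2\ge c_\gamma(n\log n)^{-p_\gamma}$$

*for all real numbers $\lambda_0,\dots,\lambda_{n-1}$.*

*Proof.* Put $a=1/p_\gamma$ and $b=(n\log n)^{-p_\gamma}$. Let $\omega$ be the probability measure $Z^{-1}h^{-1-a}dh$ on $[b,1]$, where $Z=(n\log n-1)/a\ge\frac12n\log n$. Take $H_1=H_2=L^2(\omega;\mathbb C)$ as a real Hilbert space, and set

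$$(Ax)(h)=\sqrt h\,x(h),\qquad(I-V)y=e^{i\theta}\cos\theta\;y,\qquad x_0\equiv1.$$

Then $V$ is the resolvent of multiplication by $i\cot\theta$, and $\Omega=\{0\}$. Angle-boundedness follows from the pointwise inequality

$$\operatorname{Re}\big(e^{i\theta}(x-y)\overline{(y-z)}\big)\le|x-z||y-z|-\cos\theta\,|y-z|^2\le\gamma\cos\theta\,|x-z|^2.$$

We claim that, with $C$ depending only on $\gamma$,

$$\int_b^1\psi(\lambda h)h^{-1-a}dh\ge-C\log n\quad\text{for all real }\lambda.\tag{18}$$

If $\lambda\le0$ or $\lambda\ge2/b$, the integrand is nonnegative. Otherwise its integral over $(0,\infty)$ is zero by (5). The integrand changes sign once, from negative to positive, so its integral over $(b,\infty)$ is nonnegative. Its integral over $(1,\infty)$ is at most $\int_1^\infty\log(3h/b)h^{-1-a}dh\le C\log n$. This proves (18).

Now $\log|x_k(h)|=\sum_{j<k}\psi(\lambda_jh\cos\theta)$. For $k\le n$, Jensen's inequality and (18) give

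$$\|x_k\|^2\ge\exp(-2Cn\log n/Z)\ge e^{-4C}.$$

Finally, $\|r(x_k)\|^2\ge b\cos^2\theta\,\|x_k\|^2$. □

## 3 Application

Both applications rest on the following lemma. For products of linear orthogonal projections, the corresponding statement about the numerical range is known [2, 10].

**Lemma 11.** *For $i=1,\dots,m$, let $J_i$ be the resolvent of a $\gamma_0$-angle-bounded maximal monotone operator. Let $S_i=I-\omega_i(I-J_i)$ with $0<\omega_i\le\bar\omega<2$. Then $V=S_m\cdots S_1$ is nonexpansive, and $I-V$ is angle-bounded with constant*

$$\gamma=\max\{\gamma_0,\ 9m^2/(2-\bar\omega)^2\}.$$

*Proof.* Each $S_i$ is nonexpansive. Given $x,y,z$, let $x_i,y_i,z_i$ be their images under $S_{i-1}\cdots S_1$. With $D_i=I-S_i$, put

$$a_i=D_ix_i-D_iy_i,\qquad b_i=D_iy_i-D_iz_i,\qquad d_i=a_i+b_i.$$

For every $u$, the pair $(u-D_iu/\omega_i,\ D_iu/\omega_i)$ lies in the graph of the $i$-th operator. Hence

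$$\Delta_i:=\langle d_i,x_i-z_i-d_i/\omega_i\rangle\ge0,\qquad\langle a_i,y_i-z_i-b_i/\omega_i\rangle\le\gamma_0\Delta_i.$$

Define the bilinear form $[a,b]=\sum_i\langle a_i,\ b_i/\omega_i+\sum_{j<i}b_j\rangle$. We have $y-z=y_i-z_i+\sum_{j<i}b_j$, and likewise for $x-z$. Therefore

$$\Big\langle\sum a_i,y-z\Big\rangle\le\gamma_0\sum\Delta_i+[a,b],\qquad\Big\langle\sum d_i,x-z\Big\rangle=\sum\Delta_i+[d,d].\tag{19}$$

Put $|b|^2=\sum\|b_i\|^2/\omega_i$ and $\chi=1-\bar\omega/2$. Then

$$[b,b]=\sum\Big(\frac1{\omega_i}-\frac12\Big)\|b_i\|^2+\frac12\Big\|\sum b_i\Big\|^2\ge\chi|b|^2.$$

The Cauchy-Schwarz inequality gives $[d,b]\le(1+\sum\omega_i)|d||b|\le3m|d||b|$. Thus

$$[a,b]=[d,b]-[b,b]\le\frac{9m^2}{4\chi}|d|^2\le\frac{9m^2}{4\chi^2}[d,d].$$

Since $\sum a_i=(I-V)x-(I-V)y$ and $\sum d_i=(I-V)x-(I-V)z$, the result follows from (19). □

### 3.1 Split convex minimization problem

For $i=1,2$, let $h_i$ be proper, convex and lower semicontinuous on $H_i$. Let $g_i$ be convex on $H_i$ with $L$-Lipschitz gradient. We seek a minimizer $x$ of $g_1+h_1$ such that $Ax$ minimizes $g_2+h_2$. For $0<\mu<2/L$ put

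$$U=(I+\mu\partial h_1)^{-1}(I-\mu\nabla g_1),\qquad V=(I+\mu\partial h_2)^{-1}(I-\mu\nabla g_2).$$

The operator $I-V$ need not be a gradient. For example, $V$ may be the product of two noncommuting linear projections.

**Algorithm 2.**

**Initialization.** *Take any $x_0\in H_1$ and set $n=0$.*

**Step 1.** *Compute*

$$w_n=(I-U)x_n+A^*(I-V)Ax_n,\qquad e_n=\|(I-U)x_n\|^2+\|(I-V)Ax_n\|^2.$$

**Step 2.** *If $e_n=0$, put $x_{n+1}=x_n$. Otherwise put*

$$x_{n+1}=x_n-\min\{\epsilon s_n,\ e_n/\|w_n\|^2-\epsilon\}\,w_n.$$

*Increase $n$ by one and go to Step 1.*

**Theorem 4.** *Suppose that the problem has a solution and that $0<2\epsilon(1+\|A\|^2)\le1$. Let $R$ be the distance from $x_0$ to the solution set, and put $\bar\omega=\max\{1,\mu L\}$. Then Algorithm 2 converges weakly to a solution, and*

$$\min_{k\le n}e_k\le\frac{CR^2}{\epsilon\,n^{1+c(2-\bar\omega)/6}},$$

*where $C$ depends only on $\bar\omega$. The anchored version satisfies the same estimate and converges strongly to the solution nearest to $x_0$.*

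*Proof.* By Lemmas 2 and 11, $I-U$ and $I-V$ are angle-bounded with $\gamma=36/(2-\bar\omega)^2$. The same then holds for $I-U\times V$. Apply Theorem 1 to the operator $x\mapsto(x,Ax)$ and the mapping $U\times V$. □

### 3.2 Cyclic projections

Without the constraint (3), the same words accelerate the Krasnoselski-Mann iteration at a prescribed last iterate.

**Theorem 5.** *Let $V$ be a product of $m$ metric projections onto nonempty closed convex subsets of a Hilbert space, with $F(V)\ne\varnothing$. For every $n\ge1$ there are $\lambda_0,\dots,\lambda_{n-1}>0$, depending only on $n$ and $m$, such that the iteration $x_{k+1}=(1-\lambda_k)x_k+\lambda_kVx_k$ satisfies*

$$\|x_n-Vx_n\|\le\frac{C_m\operatorname{dist}(x_0,F(V))}{n^{1+c/(3m)}}.$$

*Proof.* By Lemma 11, Assumption 1 holds with $A=I$, $\epsilon=1/2$ and $\gamma=9m^2$. Put $K=3\cdot2^{15}m$, so that $\kappa(K)\ge c/(3m)$. For $n\ge8N$, let $\sigma=\lfloor(n/(8N))^{1+\kappa(K)}\rfloor$.

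By Lemma 10, $P_K(\sigma,0)$ has at most $n$ letters. Append ones until it has exactly $n$; these do not increase $\|Bx\|$. Take the $\lambda_k$ to be half the letters. Lemma 9 gives $\|x_n-Vx_n\|\le6K\operatorname{dist}(x_0,F(V))/\sigma$. For $n<8N$, take $\lambda_k=1/2$ and enlarge $C_m$. □

## 4 Illustration

Two exact computations explain the hypotheses and the form of the algorithm. In both, $A=I$, $\epsilon=1/2$ and $R=1$.

**Example 1** (monotonicity alone gives no gain). Let $H_1=H_2=\mathbb C$, $x_0=1$ and $0<\phi<\pi/2$. Let $V$ be the resolvent of multiplication by $i\cot\phi$, so that $I-V=e^{i\phi}\cos\phi$. For every real $\lambda$ we have $|1-\lambda e^{i\phi}\cos\phi|\ge\sin\phi$. With $\cos^2\phi=1/(n+1)$, all real step sizes in (2) give

$$\min_{k\le n}|r(x_k)|^2\ge\cos^2\phi\,\sin^{2n}\phi\ge\frac1{e(n+1)}.$$

**Example 2** (the sequential form gives no gain). In [21] the mapping $U$ is applied after the step, as in $x_{k+1}=U(x_k-\lambda_kA^*r(x_k))$. Let $U,V$ be the projections onto two lines through the origin of $\mathbb R^2$ at angle $\phi$. Let $x_0$ be a unit vector in $F(U)$.

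Then $\tau(x_k)=1$ and $x_{k+1}=(1-\lambda_k\sin^2\phi)x_k$. With $\sin^2\phi=1/(2n+1)$, every choice in (3) gives

$$\min_{k\le n}\|r(x_k)\|^2\ge\sin^2\phi\,\cos^{4n}\phi\ge\frac1{e(2n+1)}.$$

This is why Algorithm 2 treats $U$ and $V$ simultaneously.

## Conclusion

For consistent problems of the form (1) with $I-V$ $\gamma$-angle-bounded, the interval (3) contains step sizes that improve the exponent of the least squared residual. Neither inertia nor a potential is needed. The supremum of the attainable exponents lies between $1+c/\sqrt\gamma$ and $p_\gamma\le1+1/(3\sqrt\gamma)$. It equals $p_\gamma$ for affine problems. Its exact value for nonlinear problems remains open.
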